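\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry,setspace,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\begin{document}
\title{A Short Proof of Sharp Bounds in Randomized Experiments with Defiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\onehalfspacing

\begin{abstract}
Without monotonicity, a randomized binary instrument only partially identifies the average treatment effects of compliers and defiers. Theorem 1 of \citet{KWC} expresses their sharp bounds through pointwise sharp envelopes for the outcome distributions of always-takers and never-takers. We give a short, self-contained proof that consists of one subtraction and one truncation and treats discrete, continuous, and mixed outcomes together. The formulas printed for the envelopes need a correction: the minimum over instrument values must be taken before integrating. With this correction, the theorem holds under its original hypotheses. Without it, the bounds remain valid, but the sharpness claim is false for some three-valued outcomes. We give a necessary and sufficient condition for the printed bounds to be sharp.
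\end{abstract}

{\footnotesize \textbf{Keywords}: Instrumental variable, defiers, partial identification, sharp bounds.}

\section{Introduction}\label{sec:intro}

An instrument that pushes some people into treatment may push others out of it. The monotonicity assumption of \citet{IA} then fails, and one has to ask what random assignment and the exclusion restriction reveal by themselves. \citet{RR} answer this question for binary outcomes. For general outcomes, \citet{HLM} work under mean independence, \citet{Kitagawa} studies the population distributions of the potential outcomes, and \citet{Noack} and \citet{Semenova} bound the complier effect under restrictions on the defiers. The main theorem of \citet{KWC}, hereafter KWC, states sharp bounds on the mean potential outcomes and the local average treatment effects (LATEs) of both compliers and defiers, for each interior value of the defier share.

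This paper gives a short proof of that theorem. The work in such a result lies in showing that the bounds are attained, which we do in two steps. The first is a subtraction. Always-takers appear with the same outcomes in both assignment arms, so they must fit under the smaller of the two treated densities. Any group of the right size that fits will do, because the two remainders can be labeled compliers and defiers. The same holds for never-takers. The second step is a truncation. Clipping a distribution function cannot enlarge its increments, so the clipped function still fits, and the obvious bounds are themselves feasible distributions. Both devices are classical, and we credit them below. Used in this order, they require no case analysis, no repair of preliminary bounds, no quantiles, and no duality.

One qualification is necessary. KWC state their theorem in terms of envelopes $F^{LB}$ and $F^{UB}$ that their Proposition 2 asserts to be pointwise sharp. The formulas printed there do not always have this property, and \emph{with those formulas the sharpness claim of the theorem is false}. We prove the full theorem for the envelopes that are in fact pointwise sharp. We then show that the printed bounds are always valid and determine exactly when they are sharp. The printed statement is thus proved in every case in which it is true.

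Section \ref{sec:frame} fixes the notation. Section \ref{sec:id} states the theorem and compares the argument with earlier ones. Section \ref{sec:printed} treats the printed formulas and gives the counterexample, and Section \ref{sec:concl} concludes. The appendix contains complete proofs, which use no result from the papers cited.

\section{Analytical framework}\label{sec:frame}

We observe the law of $(Y,D,Z)$, where $Y$ is a real outcome, $D\in\{0,1\}$ a treatment, and $Z\in\{0,1\}$ an instrument. So that the conditional means in the theorem exist, $0<\Prob(Z=1)<1$ and $\E|Y|<\infty$. The data are generated from potential treatments $D_z$ and potential outcomes $Y_{dz}$ by $D=D_Z$ and $Y=Y_{DZ}$.

\begin{assumption}[Random assignment]\label{ass:ra}
$Z$ is independent of $(Y_{00},Y_{01},Y_{10},Y_{11},D_0,D_1)$.
\end{assumption}

\begin{assumption}[Exclusion restriction]\label{ass:er}
$Y_{d0}=Y_{d1}\equiv Y_d$ for $d=0,1$.
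\end{assumption}

A \emph{compatible model} is a joint law of $Z$ and the potential variables that satisfies both assumptions and generates the observed law. The \emph{identified set} of a parameter is the set of its values over compatible models. Bounds are \emph{valid} if they contain this set and \emph{sharp} if they equal it.

The type $T$ is $a$ (always-taker), $n$ (never-taker), $c$ (complier), or $df$ (defier) according as $(D_0,D_1)$ is $(1,1)$, $(0,0)$, $(0,1)$, or $(1,0)$. The parameters of interest are
\[
p_t\equiv\Prob(T=t),\qquad \mu_{dt}\equiv\E[Y_d\mid T=t],\qquad \theta_{zt}\equiv\E[Y_{1z}-Y_{0z}\mid T=t].
\]
We write $|S|$ for the total mass of a (nonnegative) measure $S$, and $\mu_F$ for the mean of a cumulative distribution function (cdf) $F$. For Borel sets $A$, let
\[
P_{dz}(A)\equiv\Prob(Y\in A,D=d\mid Z=z),\qquad Q_{dt}(A)\equiv\Prob(Y_d\in A,T=t).
\]
Let $f_{dz}$ be the density of $P_{dz}$ with respect to a common $\sigma$-finite measure $\nu$. The law of $Y$ is one such measure, so this is no restriction. Define the \emph{overlap}
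\[
M_d(A)\equiv\int_A\min\{f_{d0},f_{d1}\}\,d\nu .
\]
A measure lies below both $P_{d0}$ and $P_{d1}$ exactly when it lies below $M_d$, as one sees by comparing densities.

\section{Identification under random assignment and exclusion restriction}\label{sec:id}

To handle the two treatment states together, put $S_1\equiv Q_{1a}$ and $S_0\equiv Q_{0n}$, with masses $q_1\equiv p_a$ and $q_0\equiv p_n$. Each observed cell contains two types, so Assumptions \ref{ass:ra} and \ref{ass:er} give
\begin{equation}\label{eq:mix}
P_{dd}=S_d+Q_{dc},\qquad P_{d,1-d}=S_d+Q_{d\,df},\qquad d=0,1.
\end{equation}
Taking total masses shows that the defier share determines the other shares:
\begin{equation}\label{eq:shares}
q_d=|P_{d,1-d}|-p_{df},\qquad p_c=\E[D\mid Z=1]-\E[D\mid Z=0]+p_{df}.
\end{equation}
Equation \eqref{eq:mix} also forces $S_d\le M_d$. The first proposition says that nothing more is required.

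\begin{proposition}[Compatible models]\label{prop:models}
Fix a number $p_{df}$ and define $q_0,q_1$ by \eqref{eq:shares}. A pair of measures $(S_0,S_1)$ arises from a compatible model with defier share $p_{df}$ if and only if
\begin{equation}\label{eq:fit}
S_d\le M_d\quad\text{and}\quad |S_d|=q_d,\qquad d=0,1.
\end{equation}
Consequently, the identified set for $p_{df}$ consists of the values at which $0\le q_d\le|M_d|$ for both $d$, namely
\[
\Theta_I(p_{df})=\Big[\max_d\,\sup_A\{P_{d,1-d}(A)-P_{dd}(A)\},\ \min_d|P_{d,1-d}|\Big].
\]
This set is nonempty if and only if
\begin{equation}\label{eq:test}
\max_d\int\max\{f_{d0},f_{d1}\}\,d\nu\le1 .
\end{equation}
\end{proposition}

\begin{proof}
See Appendix \ref{app:models}.
\end{proof}

The interval $\Theta_I(p_{df})$ is due to \citet{RR} and \citet{Noack}. For inequality \eqref{eq:test}, see \citet{KM} and \citet{Kitagawa}. KWC establish both in their Proposition 1 through constructions in six subcases, whereas one construction suffices here. Removing a common part from two laws and pairing the remainders is the device behind maximal coupling \citep[see][]{Lindvall}, and \citet{Kitagawa} already uses the minimum of the densities in this model. The restriction in \eqref{eq:fit} also appears in other forms: \citet[Section 4.2]{Noack} writes it as two inequalities on the complier density, and KWC (Appendix A.2) as a family of inequalities indexed by intervals.

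Now fix $p_{df}$ in the interior of $\Theta_I(p_{df})$. Then $0<q_d<|M_d|$, so by \eqref{eq:mix} all four types have positive shares. Let $F_d$ be the cdf of $S_d/q_d$. In the notation of KWC, $F_1=F_{1a}$ and $F_0=F_{0n}$. Evaluating $S_d\le M_d$ on the two sides of a point $y$ leads to the envelopes
\begin{equation}\label{eq:env}
F_d^{UB}(y)\equiv\min\Big\{\frac{M_d((-\infty,y])}{q_d},1\Big\},\qquad
F_d^{LB}(y)\equiv\max\Big\{1-\frac{M_d((y,\infty))}{q_d},0\Big\}.
\end{equation}

\begin{proposition}[Pointwise sharp envelopes]\label{prop:env}
Fix $p_{df}$ in the interior of $\Theta_I(p_{df})$. Every compatible model with this share satisfies $F_d^{LB}\le F_d\le F_d^{UB}$. Conversely, for each $(\lambda_0,\lambda_1)\in[0,1]^2$, some such model has
\[
F_d=\lambda_dF_d^{LB}+(1-\lambda_d)F_d^{UB},\qquad d=0,1.
\]
\end{proposition}

Taking means gives Theorem 1 of KWC, with the pointwise sharp envelopes \eqref{eq:env}.

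\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:ra} and \ref{ass:er} and inequality \eqref{eq:test} hold, and fix $p_{df}$ in the interior of $\Theta_I(p_{df})$. Put $p_a=\E[D\mid Z=0]-p_{df}$ and $p_n=\E[1-D\mid Z=1]-p_{df}$. The identified set for $(\mu_{1a},\mu_{0n})$ is the rectangle
\begin{equation}\label{eq:rect}
\big[\mu_{F_1^{UB}},\mu_{F_1^{LB}}\big]\times\big[\mu_{F_0^{UB}},\mu_{F_0^{LB}}\big].
\end{equation}
The joint identified set for the complier and defier means and LATEs is the image of this rectangle under
\begin{align*}
\mu_{1c}&=\frac{\E[YD\mid Z=1]-p_a\mu_{1a}}{\E[D\mid Z=1]-p_a},&
\mu_{1df}&=\frac{\E[YD\mid Z=0]-p_a\mu_{1a}}{\E[D\mid Z=0]-p_a},\\
\mu_{0c}&=\frac{\E[Y(1-D)\mid Z=0]-p_n\mu_{0n}}{\E[1-D\mid Z=0]-p_n},&
\mu_{0df}&=\frac{\E[Y(1-D)\mid Z=1]-p_n\mu_{0n}}{\E[1-D\mid Z=1]-p_n},\\
\theta_{0c}&=\theta_{1c}=\mu_{1c}-\mu_{0c},&
\theta_{0df}&=\theta_{1df}=\mu_{1df}-\mu_{0df}.
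\end{align*}
In particular, the resulting bounds on each of these parameters are sharp.
\end{theorem}

\begin{proof}
Appendix \ref{app:main} proves Proposition \ref{prop:env} and Theorem \ref{thm:main}.
\end{proof}

The truncation in \eqref{eq:env} is that of \citet{HM}, which also underlies the bounds of \citet{Lee}. KWC apply it to each assignment arm and intersect the results. We intersect first and truncate afterwards. The bound then inherits its increments from a measure that already fits under both arms, and this is why its attainability takes only a few lines.

The closest earlier theorem is \citet[Theorem 1]{Noack}, which gives sharp bounds on the complier distributions given the defier share and a restriction on the Kolmogorov distance between compliers and defiers. She starts from preliminary bounds, observes that they need not be feasible, corrects them by nested infima or suprema, and then verifies the distributions implied for the other types. Her argument accommodates a restriction that ours does not. For Theorem \ref{thm:main}, the correction and its verification can be dispensed with.

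\citet{Semenova} also obtains LATE bounds under a cap on the defier share from a compatibility argument and trimming. \citet[Proposition 2.1]{SKK} follow the same plan in the sample selection model. The trimming lemma of \citet[Lemma D.1]{Semenova} represents a submeasure by a weight function, bounds its mean by an inequality indexed by a cutoff, and matches an optimal cutoff with an optimal submeasure. That route also yields dual formulas. Working with cdfs, we never choose a cutoff or divide an atom at one.\footnote{This comparison concerns her Lemma D.1. We have not examined her Appendices C and E, which may contain bounds equivalent to ours.} In view of these papers, we claim no priority for the corrected bounds themselves. Our contribution is the short proof, together with the results of Section \ref{sec:printed}.

\begin{remark}
The proof also covers the endpoints of $\Theta_I(p_{df})$, for the types that have positive shares there. The truncation step uses only $0<q_d\le|M_d|$. If $q_d=0$, then $S_d=0$ and the term $p_a\mu_{1a}$ or $p_n\mu_{0n}$ is dropped. When $p_{df}$ is not held fixed, the identified set is the union of these sets over its permitted values.
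\end{remark}

\section{Validity and sharpness of the printed bounds}\label{sec:printed}

After substituting $p_c=|P_{dd}|-q_d$ and $p_{df}=|P_{d,1-d}|-q_d$, the envelopes printed in Proposition 2 and Appendix A.2 of KWC read
\begin{equation}\label{eq:printed}
\begin{aligned}
\widetilde F_d^{UB}(y)&=\min\Big\{\frac{\min_zP_{dz}((-\infty,y])}{q_d},1\Big\},\\
\widetilde F_d^{LB}(y)&=\max\Big\{1-\frac{\min_zP_{dz}((y,\infty))}{q_d},0\Big\}.
\end{aligned}
\end{equation}
They contain the minimum of two integrals where \eqref{eq:env} contains the integral of the minimum. By the \emph{printed bounds} we mean those of Theorem \ref{thm:main} with \eqref{eq:printed} in place of \eqref{eq:env}. A \emph{half-line} is a set $(-\infty,y]$ or $(y,\infty)$. We say that $f_{d0}$ and $f_{d1}$ \emph{cross on} $A$ if each exceeds the other on a subset of $A$ of positive $\nu$-measure.

\begin{proposition}\label{prop:printed}
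Under the hypotheses of Theorem \ref{thm:main}, the printed bounds are valid. For a given $d$, those on $\mu_{dc}$ and $\mu_{d\,df}$ are sharp if and only if
\begin{equation}\label{eq:nocross}
f_{d0}\text{ and }f_{d1}\text{ cross on no half-line $A$ with }M_d(A)<q_d .
\end{equation}
Those on either LATE are sharp if and only if \eqref{eq:nocross} holds for both $d$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:printed}.
\end{proof}

Condition \eqref{eq:nocross} holds for binary outcomes, because a half-line that contains both outcome values has $M_d(A)=|M_d|>q_d$. It also holds when the data satisfy $P_{d,1-d}\le P_{dd}$, the testable implication of the model without defiers. In these cases the printed theorem needs no change.

\subsection{Numerical illustration}

Table \ref{tab:ex} gives an observed law for which the printed bounds are not sharp.

\begin{table}[ht]
\centering
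\begin{tabular}{lcccc}
\toprule
$(y,d)$ & $(0,0)$ & $(0,1)$ & $(1,1)$ & $(2,1)$\\
\midrule
$Z=0$ & $4/6$ & $1/6$ & $0$ & $1/6$\\
$Z=1$ & $3/6$ & $0$ & $2/6$ & $1/6$\\
\bottomrule
\end{tabular}
\caption{Values of $\Prob(Y=y,D=d\mid Z)$}
\label{tab:ex}
\end{table}

Both integrals in \eqref{eq:test} equal $2/3$, and $\Theta_I(p_{df})=[1/6,1/3]$. The only treated outcome that occurs in both arms is $2$, so every always-taker has $Y_1=2$. All untreated outcomes are $0$, so $\mu_{0c}=0$. Since $p_c=1/6+p_{df}$ and $p_a=1/2-p_c$, every compatible model has
\[
\theta_{1c}=\frac{2/3-2p_a}{p_c}=2-\frac1{3p_c}\in[1,4/3].
\]
At the interior point $p_{df}=1/4$ we have $p_a=1/12$ and $p_c=5/12$, and the complier effect is point identified at $6/5$.

The printed envelopes $\widetilde F_1^{UB}$ and $\widetilde F_1^{LB}$ are instead the cdfs of point masses at $1$ and $2$. They give $\mu_{1a}\in[1,2]$ and $\theta_{1c}\in[6/5,7/5]$. The first envelope places the always-takers at an outcome that never occurs when $Z=0$. Since $7/5>4/3$, the printed upper bound is not attained at any other defier share either, so taking the union over $p_{df}$ does not restore sharpness.

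\section{Conclusion}\label{sec:concl}

Given the defier share, the data restrict the observed outcomes of always-takers and never-takers only by requiring them to fit under the overlap of the two assignment arms. Truncating the overlap gives their extreme distributions, and subtraction gives sharp bounds for compliers and defiers. The bounds printed by KWC contain these bounds, and the two agree exactly when the observed densities do not cross in the relevant tails. Our analysis concerns identification only. With continuous outcomes the overlap depends on densities, so the printed bounds may remain useful as an outer set that is easier to estimate.

\begin{thebibliography}{99}

\bibitem[Horowitz and Manski(1995)]{HM}
Horowitz, J. L., and C. F. Manski. 1995. ``Identification and Robustness with Contaminated and Corrupted Data.'' \emph{Econometrica} 63: 281--302.

\bibitem[Huber, Laff\'ers, and Mellace(2017)]{HLM}
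Huber, M., L. Laff\'ers, and G. Mellace. 2017. ``Sharp IV Bounds on Average Treatment Effects on the Treated and Other Populations under Endogeneity and Noncompliance.'' \emph{Journal of Applied Econometrics} 32: 56--79.

\bibitem[Imbens and Angrist(1994)]{IA}
Imbens, G. W., and J. D. Angrist. 1994. ``Identification and Estimation of Local Average Treatment Effects.'' \emph{Econometrica} 62: 467--475.

\bibitem[K\'edagni and Mourifi\'e(2020)]{KM}
K\'edagni, D., and I. Mourifi\'e. 2020. ``Generalized Instrumental Inequalities: Testing the Instrumental Variable Independence Assumption.'' \emph{Biometrika} 107: 661--675.

\bibitem[K\'edagni, Wu, and Cui(2024)]{KWC}
K\'edagni, D., H. Wu, and Y. Cui. 2024. ``Robust Identification in Randomized Experiments with Noncompliance.'' arXiv:2408.03530. Numbering refers to the version of March 2025.

\bibitem[Kitagawa(2021)]{Kitagawa}
Kitagawa, T. 2021. ``The Identification Region of the Potential Outcome Distributions under Instrument Independence.'' \emph{Journal of Econometrics} 225: 231--253.

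\bibitem[Lee(2009)]{Lee}
Lee, D. S. 2009. ``Training, Wages, and Sample Selection: Estimating Sharp Bounds on Treatment Effects.'' \emph{Review of Economic Studies} 76: 1071--1102.

\bibitem[Lindvall(1992)]{Lindvall}
Lindvall, T. 1992. \emph{Lectures on the Coupling Method}. New York: Wiley.

\bibitem[Noack(2021)]{Noack}
Noack, C. 2021. ``Sensitivity of LATE Estimates to Violations of the Monotonicity Assumption.'' arXiv:2106.06421, version of June 2021.

\bibitem[Richardson and Robins(2010)]{RR}
Richardson, T. S., and J. M. Robins. 2010. ``Analysis of the Binary Instrumental Variable Model.'' In \emph{Heuristics, Probability and Causality: A Tribute to Judea Pearl}, edited by R. Dechter, H. Geffner, and J. Y. Halpern, chap.~25. College Publications.

\bibitem[Semenova(2026)]{Semenova}
Semenova, V. 2026. ``Point Estimation for Sensitivity Families.'' arXiv:2612.38496.

\bibitem[Semenova, Khandamiryan, and Korobka(2026)]{SKK}
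Semenova, V., G. Khandamiryan, and Y. Korobka. 2026. ``Efficient Estimation of Sharp Bounds in a Class of Potential Outcomes Models.'' arXiv:2612.38350.

\end{thebibliography}

\clearpage
\appendix

\section{Proofs of the identification results}

\subsection{Proof of Proposition \ref{prop:models}}\label{app:models}

\begin{proof}
Necessity of \eqref{eq:fit} follows from \eqref{eq:mix}. Conversely, given \eqref{eq:fit}, define for $d=0,1$
\[
Q_{da}=S_1,\qquad Q_{dn}=S_0,\qquad Q_{dc}=P_{dd}-S_d,\qquad Q_{d\,df}=P_{d,1-d}-S_d .
\]
These measures are nonnegative. For each type $t$, both $Q_{0t}$ and $Q_{1t}$ have the mass $p_t$ prescribed by \eqref{eq:shares}, and $\sum_tp_t=|P_{11}|+|P_{01}|=1$. Draw $T$ with probabilities $p_t$. Given $T=t$, draw $Y_0$ and $Y_1$ independently from $Q_{0t}/p_t$ and $Q_{1t}/p_t$, and set $Y_{dz}=Y_d$. Draw $Z$ from its observed law, independently of all these variables. Both assumptions hold, and by \eqref{eq:mix} the model reproduces every $P_{dz}$.

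Measures satisfying \eqref{eq:fit} exist if and only if $0\le q_d\le|M_d|$, since multiples of $M_d$ then qualify. By \eqref{eq:shares}, this condition is
\[
|P_{d,1-d}|-|M_d|\le p_{df}\le|P_{d,1-d}|,\qquad d=0,1.
\]
The left side equals $\int(f_{d,1-d}-f_{dd})^+d\nu=\sup_A\{P_{d,1-d}(A)-P_{dd}(A)\}$, which gives $\Theta_I(p_{df})$. The two intervals meet if and only if the lower end for each $d$ is at most the upper end for $1-d$, which is $1-|P_{dd}|$. This says $|P_{d0}|+|P_{d1}|-|M_d|\le1$ for both $d$, which is \eqref{eq:test}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:env} and Theorem \ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Proposition \ref{prop:env}]
Applying $S_d\le M_d$ to $(-\infty,y]$ and to $(y,\infty)$ gives $F_d^{LB}\le F_d\le F_d^{UB}$.

Conversely, each envelope is obtained from $y\mapsto M_d((-\infty,y])/q_d$ by adding a constant and clipping to $[0,1]$. It is therefore right-continuous, and its increments lie between zero and those of that function. Since $q_d\le|M_d|$, its limits are $0$ and $1$. Any mixture $F$ of the two envelopes shares these properties. Thus $F$ is a cdf and $M_d((-\infty,y])-q_dF(y)$ is nondecreasing in $y$, which means that $S_d=q_d\,dF$ satisfies \eqref{eq:fit}. Choose one mixture for each $d$ and apply Proposition \ref{prop:models}.
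\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
All measures in \eqref{eq:mix} have finite first moments, because $\E|Y|<\infty$. A larger cdf has a smaller mean, so Proposition \ref{prop:env} places $(\mu_{1a},\mu_{0n})$ in the rectangle \eqref{eq:rect}. The mean of the mixture in that proposition is affine in $\lambda_d$, so every point of the rectangle is attained. Integrating $y$ against \eqref{eq:mix} and dividing by $p_c>0$ or $p_{df}>0$ gives the four formulas for the means. Assumption \ref{ass:er} gives $\theta_{0t}=\theta_{1t}=\mu_{1t}-\mu_{0t}$ for $t\in\{c,df\}$.
\end{proof}

\section{Proof of Proposition \ref{prop:printed}}\label{app:printed}

\begin{proof}
For every Borel set $A$,
\[
\min_zP_{dz}(A)-M_d(A)=\min_z\int_A(f_{dz}-f_{d,1-z})^+\,d\nu\ge0,
\]
with strict inequality exactly when the densities cross on $A$. Hence
\[
\min\{M_d(A),q_d\}\le\min\{P_{d0}(A),P_{d1}(A),q_d\},
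\]
with strict inequality exactly when they cross on $A$ and $M_d(A)<q_d$. Taking $A$ to be a half-line gives $F_d^{UB}\le\widetilde F_d^{UB}$ and $\widetilde F_d^{LB}\le F_d^{LB}$. Both are equalities at every $y$ if and only if \eqref{eq:nocross} holds.

The printed envelopes are cdfs, and they have finite means because their increments are at most those of $(P_{d0}+P_{d1})/q_d$. For cdfs $F\le G$ with finite means, $\mu_F-\mu_G=\int(G-F)\,dy\ge0$, and by right-continuity this vanishes only if $F=G$. So $[\mu_{\widetilde F_d^{UB}},\mu_{\widetilde F_d^{LB}}]$ contains $[\mu_{F_d^{UB}},\mu_{F_d^{LB}}]$, with equality if and only if \eqref{eq:nocross} holds.

The containment proves validity. In Theorem \ref{thm:main}, $\mu_{dc}$ and $\mu_{d\,df}$ are affine functions of $\mu_{F_d}$ with nonzero slope, and each LATE is affine with nonzero slope in both $\mu_{F_0}$ and $\mu_{F_1}$. Enlarging the interval for $\mu_{F_d}$ therefore strictly enlarges the range of each of these parameters, which proves the statements on sharpness.
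\end{proof}

\end{document}
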